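# Exact Policy Evaluation by Nonlinear Sketches: A Classification for Undiscounted and Vector-Valued Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

A sketch of a return distribution is *Bellman closed* if dynamic programming can update it without error. Closed sketches of scalar returns have been classified when they consist of expectations or admit unbiased estimators. Both conditions exclude the maximum return, which is closed. We classify closed sketches without either condition and without discounting, for rewards in any dimension. Under a weak regularity condition on the sketch, a continuous statistic can be evaluated exactly with finitely many numbers per state if and only if it is a function of finitely many exponential-polynomial moments and directional maxima. There is a unique smallest such family, and no nonlinear encoding uses fewer coordinates. The same holds for every invertible discount matrix, with the family required to be invariant under it. We then determine all continuous closed sketches of undiscounted returns. They include a new kind, which discards information as the support grows. For scalar returns, each endpoint and each moment has a cutoff, and is kept exactly while the range of the return stays below that cutoff.

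## 1 Introduction

Bellemare et al. (2017) showed that a reinforcement learning agent can benefit from predicting the whole distribution of its return. In practice an agent stores a *sketch* of this distribution, that is, finitely many statistics per state. Some sketches obey an exact Bellman equation. Examples are the mean and variance (Sobel, 1982), the worst-case return (Heger, 1994) and, without discounting, exponential utilities (Howard and Matheson, 1972). Rowland et al. (2019) named this property Bellman closedness and asked *which statistics of the return can be learned exactly by Bellman updates*.

Published answers restrict the form of the sketch. Rowland et al. (2019) consider expectations of fixed functions and show that, under discounting, only moments are closed. Marthe et al. (2023) give the undiscounted version, in which exponential polynomials replace polynomials. They note that the conditional value at risk (CVaR) is not known to belong to any closed family. Cho et al. (2025) extend the classification to nonlinear sketches that admit unbiased estimators, and point out that the minimum and maximum are closed but fall outside this class. These results leave open what other nonlinear closed sketches exist, whether they compute new statistics, and whether they save memory.

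In this paper, *we answer these questions for undiscounted returns with values in $\mathbb R^d$*. This covers episodic problems with one or several objectives. Two difficulties arise. First, an undiscounted update never shrinks a distribution, so a sketch may treat narrow and wide distributions differently. For example,

$$\nu\mapsto\Big(\min\nu,\ \max\nu,\ (1-\max\nu+\min\nu)_+\cdot\operatorname{mean}\nu\Big)$$

is continuous and closed, but it is not equivalent to any fixed list of expectations and endpoints. Second, for $d\ge2$ the two endpoints are replaced by a convex hull, which is itself infinite-dimensional.

We make three contributions.

- **Computable statistics and their exact cost.** We characterize the continuous statistics that a finite-dimensional closed sketch can determine, and find the least number of coordinates needed (Theorem 3.1). The result holds for every invertible discount matrix and allows discontinuous sketches.
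- **Classification without discounting.** We describe all continuous closed sketches in every dimension, and show that every description is realized (Theorem 3.2). For scalar returns we obtain an explicit list without repetitions (Corollary 3.3).
- **Conditions that force a standard form.** Wasserstein continuity alone makes a closed sketch equivalent to a linear one. A contracting discount matrix prevents any loss of information on wide distributions (Corollary 3.4).

**Notation.** Let $B$ be the closed unit ball of $\mathbb R^d$ and $\mathcal K$ the family of nonempty compact convex sets. A *body* is a member of $\mathcal K$ with nonempty interior. We write $K^\epsilon=K+\epsilon B$, $h_K(u)=\sup_{z\in K}\langle u,z\rangle$, and $\ell_K$ for Lebesgue measure on $K$.

Let $\mathcal M$ be the compactly supported finite nonnegative measures and $\mathcal P\subset\mathcal M$ the probability laws. For $\mu\ne0$, its *hull* $K_\mu$ is the convex hull of its support, and $h_\mu=h_{K_\mu}$. We write $\mu(f)=\int f\,d\mu$ and identify densities with measures. The images of $\mu$ under $z\mapsto z+r$ and $z\mapsto\Gamma z$ are $\tau_r\mu$ and $\Gamma\mu$.

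One map *determines* another if the second is a function of the first. Two maps are *equivalent* if each determines the other.

## 2 Problem and sketches

Fix an invertible $d\times d$ matrix $\Gamma$. The undiscounted setting is $\Gamma=I$, and ordinary discounting is $\Gamma=\gamma I$.

**Definition 2.1 (Bellman closedness; Rowland et al., 2019; Bellemare et al., 2023).** A Markov reward process has finitely many states and, at each state $x$, a joint law for a bounded reward $R\in\mathbb R^d$ and a next state $X'$. Its Bellman operator acts on maps $\eta$ from states to $\mathcal P$ by

$$(\mathcal T\eta)(x)=\mathbb E_x\big[\tau_R\,\Gamma\,\eta(X')\big].$$

A sketch $\psi:\mathcal P\to\mathbb R^m$ is *Bellman closed* if, for every such process, $\psi\circ\eta$ determines $\psi\circ\mathcal T\eta$.

Consider a state with two successors, reached with probabilities $p$ and $1-p$ and rewards $r$ and $0$. Place $\alpha$ or $\beta$ at the first and $\Gamma^{-1}\rho$ at the second. Then closedness gives

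$$\psi(\alpha)=\psi(\beta)\ \Longrightarrow\ \psi\big(p\,\tau_r\Gamma\alpha+(1-p)\rho\big)=\psi\big(p\,\tau_r\Gamma\beta+(1-p)\rho\big).\tag{1}$$

Our necessity proofs use closedness only through (1).

**Continuity.** We write $\nu_n\to\nu$ if the laws converge weakly and their hulls converge in Hausdorff distance. Continuity always refers to this convergence, unless stated otherwise. Every statistic that is continuous in a Wasserstein distance $W_p$, $p<\infty$, is continuous. So are exponential utilities and the directional maxima $h_\nu(u)$.

Some restriction on sketches is necessary, because there are injections $\mathcal P\to\mathbb R$ and every injection is closed.

**Definition 2.2 (Tame sketches and Bellman dimension).** A *$k$-family* is a continuous map $t\mapsto\nu_t$ from a nonempty open subset of $\mathbb R^k$ to the absolutely continuous laws with convex support. A sketch $\psi$ is *tame* if, for every $k$ and every $k$-family, $t\mapsto\psi(\nu_t)$ is continuous on some nonempty open set.

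The *Bellman dimension* $\dim_\Gamma(s)$ of a statistic $s$ is the least $m$ such that a tame closed sketch $\mathcal P\to\mathbb R^m$ determines $s$. It is $\infty$ if there is none.

Continuous sketches are tame. For $d=1$, they stay tame after adjoining quantiles, tail probabilities or masses of atoms.

### 2.1 Standard sketches

An *exponential polynomial* is a real-valued finite sum of functions $q(z)e^{\langle\lambda,z\rangle}$, with $q$ a complex polynomial and $\lambda\in\mathbb C^d$.

**Definition 2.3 (Standard sketch).** A *pair* $(E,U)$ consists of a finite-dimensional translation-invariant space $E$ of exponential polynomials containing the constants, and a finite set $U$ of unit vectors. Its *size* is $\dim E-1+|U|$. Given a basis $1,f_1,\dots,f_q$ of $E$, its *standard sketch* is

$$M_{E,U}(\nu)=\big(\nu(f_1),\dots,\nu(f_q),\ (h_\nu(u))_{u\in U}\big).$$

The pair is *invariant* if $f\circ\Gamma\in E$ and $\Gamma^\top u/\|\Gamma^\top u\|\in U$ for all $f\in E$ and $u\in U$.

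Every pair is invariant when $\Gamma=I$. The standard sketch of an invariant pair is continuous. It is also closed, because $f(r+\Gamma\,\cdot)\in E$ for $f\in E$ and

$$(\mathcal T\eta)(x)(f)=\mathbb E_x\big[\eta(X')(f(R+\Gamma\,\cdot))\big],\qquad h_{(\mathcal T\eta)(x)}(u)=\operatorname{ess\,sup}\big[\langle u,R\rangle+h_{\eta(X')}(\Gamma^\top u)\big].$$

### 2.2 Retention rules

The next definition lets the stored information depend on the hull of the law.

**Definition 2.4 (Retention rule).** A *retention rule* over a pair $(E,U)$ assigns two objects to each $K\in\mathcal K$:

- an *envelope* $C(K)\supseteq K$, which is an intersection of closed half-spaces with outer normals in $U$ (the empty intersection is $\mathbb R^d$);
- a translation-invariant subspace $E_K\subseteq E$ containing the constants.

They must satisfy, for all $K,L\in\mathcal K$ and $x\in\mathbb R^d$:

- **(R1)** If $L\subseteq C(K)$, then $C(L)\subseteq C(K)$ and $E_L\supseteq E_K$.
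- **(R2)** $C(K+x)=C(K)+x$ and $E_{K+x}=E_K$.
- **(R3)** $C(K)=\bigcap_{\epsilon>0}C(K^\epsilon)$, and $E_K=E_{K^\epsilon}$ for all sufficiently small $\epsilon$.

The rule *identifies* $\nu$ and $\nu'$ if $C(K_\nu)=C(K_{\nu'})$ and $\nu(f)=\nu'(f)$ for all $f\in E_{K_\nu}$. By (R1), this is an equivalence relation. A sketch *realizes* the rule if it takes equal values exactly on identified laws.

## 3 Main results

**Theorem 3.1 (Main result; proof in Appendix B).** *Let $d\ge1$, let $\Gamma$ be invertible, and let $s$ be a continuous real- or vector-valued statistic on $\mathcal P$. Then $\dim_\Gamma(s)<\infty$ if and only if $M_{E,U}$ determines $s$ for some invariant pair $(E,U)$. In that case one such pair $(E_s,U_s)$ is contained in all the others, and*

$$\dim_\Gamma(s)=\dim E_s-1+|U_s|.$$

When $\Gamma=I$, the lower bound uses only that $\psi\circ\eta$ determines $s\circ\mathcal T\eta$. Using a different tame sketch at each step of an episode therefore does not help.

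**Theorem 3.2 (Classification without discounting; proof in Appendix D).** *Let $\Gamma=I$ and $d\ge1$. Every continuous closed sketch $\mathcal P\to\mathbb R^m$ realizes a retention rule over a pair of size at most $m$. Conversely, every retention rule is realized by a continuous closed sketch with finitely many coordinates.*

For scalar returns the rules can be listed. Write $w(\nu)=\max\nu-\min\nu$. The *features* are $\min$, $\max$, and the moments $F_{\lambda,j}(\nu)=\int z^je^{\lambda z}\,d\nu$ for $\lambda\in\mathbb C$ and $j\ge0$. A *cutoff profile* assigns $c(F)\in[0,\infty]$ to each feature, with finitely many nonzero values, so that:

1. $c(F_{0,0})=\infty$ and $c(F_{\bar\lambda,j})=c(F_{\lambda,j})\ge c(F_{\lambda,j+1})$;
2. every finite cutoff is at most $c_*:=c(\min)\wedge c(\max)$.

**Corollary 3.3 (Scalar returns; proof in Appendix D).** *Let $d=1$ and $\Gamma=1$. For every cutoff profile $c$, the sketch*

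$$\Psi_c(\nu)=\big(a_F(\nu),\ a_F(\nu)F(\nu)\big)_{F:\,c(F)>0},\qquad a_F(\nu)=1\wedge\big(c(F)-w(\nu)\big)_+,$$

*is continuous and closed. Every continuous closed sketch is equivalent to $\Psi_c$ for exactly one profile $c$.*

**Corollary 3.4 (Standard form; proof in Appendix E).** *Let $\Gamma$ be invertible, let $\psi$ be continuous and closed, and put $M=M_{E_\psi,U_\psi}$.*

1. *There is $\delta>0$ such that $\psi$ and $M$ are equivalent on the laws whose supports have diameter at most $\delta$.*
2. *If $\psi$ is $W_p$-continuous for some $p<\infty$, then $U_\psi=\emptyset$ and the equivalence holds on all of $\mathcal P$.*
3. *If $\Gamma$ has spectral radius below one, then $E_\psi$ consists of polynomials and the equivalence holds on all of $\mathcal P$.*

*Table 1: Closed sketches with finitely many coordinates, up to equivalence.*

| Discount | Dimension | Regularity | Closed sketches |
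|---|---|---|---|
| None | any | continuous | retention rules |
| None | $1$ | continuous | cutoff profiles |
| Any invertible $\Gamma$ | any | $W_p$-continuous | invariant pairs with $U=\emptyset$ |
| Spectral radius $<1$ | any | continuous | invariant pairs, with $E$ polynomial |

### 3.1 Structure of congruences

All four statements follow from a description of which laws a sketch can merge.

**Definition 3.5 (Congruence).** A *congruence* is an equivalence relation $\equiv$ on $\mathcal P$ with two properties:

- $\alpha\equiv\beta$ implies $p\tau_r\alpha+(1-p)\rho\equiv p\tau_r\beta+(1-p)\rho$ for all $p\in[0,1]$, $r\in\mathbb R^d$ and $\rho\in\mathcal P$;
- $\alpha_n\equiv\beta_n$, $\alpha_n\to\alpha$ and $\beta_n\to\beta$ imply $\alpha\equiv\beta$.

It has *dimension at most $m$* if every $k$-family of pairwise inequivalent laws has $k\le m$.

**Lemma 3.6 (Structure; proof in Appendix C).** *Let $\equiv$ be a congruence of dimension at most $m$. There are a pair $(E,U)$ of size at most $m$, a retention rule over it, and $\delta>0$ such that:*

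*(a) $\nu\equiv\nu'$ if and only if the rule identifies $\nu$ and $\nu'$;*

*(b) if $\operatorname{diam}K\le\delta$, then $E_K=E$ and $h_{C(K)}=h_K$ on $U$;*

*(c) $M_{E,U}(\nu)=M_{E,U}(\nu')$ implies $\nu\equiv\nu'$, and the converse holds when both supports have diameter at most $\delta$.*

**Proof sketch.** There are three stages.

*Stage 1: moments.* On a bounded convex open set, the differences of equivalent densities form a linear space of finite codimension. Small translations force its annihilator to consist of exponential polynomials. A cancellation argument then shows that laws with the same hull and the same moments are equivalent.

*Stage 2: envelopes.* We collect the points to which a law on a small neighborhood of $K$ can send mass without leaving its equivalence class. Stage 1 makes this set convex. Together with the moments, it determines the class.

*Stage 3: directions.* Each tangent direction of an envelope lets the congruence measure one more extreme point of a small convex set. The dimension bound allows only finitely many such directions, so all envelopes are polyhedra with normals in one finite set.

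## 4 Examples

**Distorted means.** For a probability measure $\beta$ on $[0,1]$ with no atoms in $(0,1)$, let $s_\beta(\nu)=\int Q_\nu\,d\beta$. Here $Q_\nu$ is the quantile function, with $Q_\nu(0)=\min\nu$ and $Q_\nu(1)=\max\nu$.

**Corollary 4.1 (Distorted means; proof in Appendix E).** *For $\Gamma=\gamma\in(0,1]$, the statistic $s_\beta$ has finite Bellman dimension if and only if it is a convex combination of the minimum, the mean and the maximum. In particular, no tame closed sketch determines CVaR at a level in $(0,1)$.*

**Tilted means.** For real $\lambda\ne0$, let $s(\nu)=\nu(ze^{\lambda z})/\nu(e^{\lambda z})$. Without discounting, its least pair is $(\operatorname{span}\{1,e^{\lambda z},ze^{\lambda z}\},\emptyset)$, so its Bellman dimension is two. For $\gamma<1$, an invariant pair determining $s$ would contain this pair, and hence every $e^{\gamma^n\lambda z}$. The dimension is then infinite.

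**Several objectives.** For $\Gamma=\gamma I$, the trace of the covariance has least pair $(\operatorname{span}\{1,z_1,\dots,z_d,\|z\|^2\},\emptyset)$, since every proper translation-invariant subspace consists of affine functions. It therefore needs exactly $d+1$ coordinates.

**A rule in higher dimension.** Fix a full-dimensional polytope $P$ and a space $E$. Let $C(K)$ be the intersection of the translates of $P$ whose interiors contain $K$. Let $E_K=E$ if there is such a translate, and let $E_K$ be the constants otherwise. This is a retention rule. It stores moments while the support fits strictly inside a translate of $P$, and nothing once it does not.

## 5 Related work

**Bellman closedness.** The closest results are those of Rowland et al. (2019), Marthe et al. (2023) and Cho et al. (2025). The last of these also shows that adding statistics to a quantile does not make it closed. In the linear setting, a space of test functions is given in advance and is classified by a theorem of Engert (1970). Here that space has to be constructed, it can depend on the support, and it accounts for only part of the sketch.

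**Sketch-based algorithms.** Wenliang et al. (2024) study approximately closed linear sketches. Bec et al. (2026) discuss reconstructing a return distribution from exactly propagated moments. Wiltzer et al. (2024) develop distributional dynamic programming for vector rewards. Theorem 3.1 identifies what such finite representations can compute without approximation.

**Techniques.** The congruence attached to a statistic follows the Myhill–Nerode construction (Nerode, 1958). Describing a congruence by linear data on faces, through cancellation, is familiar from convex algebras (Sokolova and Woracek, 2015). Lemma C.2 localizes the classical description of finite-dimensional translation-invariant spaces (Anselone and Korevaar, 1964). Topological lower bounds on the size of a continuous summary appear in Wagstaff et al. (2019), and Bellman dimension is analogous to elicitation complexity (Frongillo and Kash, 2021). Exponential moments and extremes also appear together in the classification of monotone additive statistics (Mu et al., 2024), under different axioms.

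## 6 Discussion

We work with compactly supported laws and allow bounded rewards of either sign. Restricting undiscounted rewards to be nonnegative admits further closed sketches, such as $1\wedge\max\nu$, which we do not classify. Theorem 3.1 allows discontinuous sketches, but the target statistic must be continuous, and Theorem 3.2 classifies only continuous sketches. Our results concern exact evaluation. They do not say whether nonlinear sketches can improve rates of approximation.

## 7 Conclusion

Exponential-polynomial moments and directional maxima account for every continuous statistic that tame finite-dimensional dynamic programming can evaluate exactly. They also achieve the least possible number of coordinates. Without discounting, all other continuous closed sketches arise from them by discarding information according to a retention rule.

## Appendix A. Outline

**Proof map.** Appendix B derives Theorem 3.1 from Lemma 3.6. Appendix C proves that lemma and does not depend on Appendix B. Appendix D proves the undiscounted classification, and Appendix E proves the remaining corollaries.

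We use the following interpolation fact throughout.

**(I)** *If $E$ is a finite-dimensional space of exponential polynomials and $O$ is a nonempty open set, every linear functional on $E$ has the form $f\mapsto\int fg$ for some $g\in C_c^\infty(O)$.*

Otherwise some nonzero $f\in E$ would be orthogonal to $C_c^\infty(O)$. It would then vanish on $O$, which is impossible for a nonzero analytic function.

## Appendix B. Proof of Theorem 3.1

### B.1 Comparing pairs

**Lemma B.1 (Independence of features).** *If $M_{E,U}$ determines $M_{E',U'}$ on the laws supported in $2rB$ for some $r>0$, then $E'\subseteq E$ and $U'\subseteq U$.*

*Proof.* Let $\nu$ be uniform on $rB$. Suppose $f\in E'\setminus E$. By (I), there is a smooth $g$ supported in $rB$ that annihilates $E$ and has $\int fg=1$. For small $t\neq0$, the law $\nu+tg$ has the same $M_{E,U}$ as $\nu$ and a different integral of $f$, a contradiction.

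Suppose $v\in U'\setminus U$. Choose $a\in(1,2)$ such that $a\langle u,v\rangle\le1$ for all $u\in U$, and put $x=arv$. Choose a smooth $g$ supported in $rB$ that agrees with $\delta_x$ on $E$. For small $t>0$, the law $\nu+t(\delta_x-g)$ has the same $M_{E,U}$ as $\nu$ and a larger maximum in direction $v$, a contradiction. ∎

### B.2 Theorem assembly

If $M_{E,U}$ determines $s$ for an invariant pair, then $\dim_\Gamma(s)$ is at most the size of that pair.

Conversely, let a tame closed sketch $\psi:\mathcal P\to\mathbb R^m$ determine $s$. Declare $\alpha\equiv\beta$ if

$$s\big(p\tau_r\Gamma^n\alpha+(1-p)\rho\big)=s\big(p\tau_r\Gamma^n\beta+(1-p)\rho\big)\tag{2}$$

for all $n\ge0$, $p\in[0,1]$, $r\in\mathbb R^d$ and $\rho\in\mathcal P$. The maps $\nu\mapsto p\tau_r\Gamma^n\nu+(1-p)\rho$ are continuous, and their class is closed under composition. Since $s$ is continuous, $\equiv$ is a congruence, and

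$$\alpha\equiv\beta\ \Longrightarrow\ s(\alpha)=s(\beta)\ \text{ and }\ \Gamma\alpha\equiv\Gamma\beta.\tag{3}$$

Repeated use of (1) gives

$$\psi(\alpha)=\psi(\beta)\ \Longrightarrow\ \Gamma\alpha\equiv\Gamma\beta.\tag{4}$$

*Dimension.* Let $(\nu_t)$ be a $k$-family of pairwise inequivalent laws. By (4), the map $t\mapsto\psi(\Gamma^{-1}\nu_t)$ is injective. By tameness, it is continuous on a nonempty open set. Invariance of domain gives $k\le m$. Lemma 3.6 thus supplies a pair $(E,U)$ of size at most $m$. By part (c) and (3), $M=M_{E,U}$ determines $s$.

*Invariance.* For laws supported in a sufficiently small ball, part (c) and (3) give

$$M(\nu)=M(\nu')\ \Longrightarrow\ \Gamma\nu\equiv\Gamma\nu'\ \Longrightarrow\ M(\Gamma\nu)=M(\Gamma\nu').$$

The map $\nu\mapsto M(\Gamma\nu)$ is equivalent to the standard sketch of the pair formed by $\{f\circ\Gamma:f\in E\}$ and $\{\Gamma^\top u/\|\Gamma^\top u\|:u\in U\}$. Lemma B.1 shows that $(E,U)$ is invariant.

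*Minimality.* Suppose $M'=M_{E',U'}$ determines $s$ for another invariant pair. Equality of $M'$ is preserved by $\Gamma$, by translation, and by mixing with a common law. Hence $M'(\nu)=M'(\nu')$ implies $\nu\equiv\nu'$. By part (c), $M'$ determines $M$ on laws supported in a small ball. Lemma B.1 gives $E\subseteq E'$ and $U\subseteq U'$.

So $(E,U)$ is the least invariant pair determining $s$. It does not depend on $\psi$, and its size is at most $m$ for every admissible $\psi$. This proves the dimension formula. ∎

## Appendix C. Proof of Lemma 3.6

Extend $\equiv$ to $\mathcal M$: two measures are equivalent if both are zero, or if they have equal mass and equivalent normalizations. Equivalences can then be added, translated, and multiplied by nonnegative numbers.

### C.1 Cancellation

Say that $\mu$ *absorbs* $\rho$ if $\mu\equiv\mu_1+\epsilon\rho$ for some $\mu_1\in\mathcal M$ and $\epsilon>0$. Absorption is transitive. A measure absorbs everything equivalent to it and everything dominated by a multiple of it. If $\mu$ absorbs $\rho_1$ and $\rho_2$, then it absorbs $\rho_1+\rho_2$, as one sees by splitting $\mu$ into halves.

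**Lemma C.1 (Cancellation).** *If $\mu+\rho\equiv\mu'+\rho$ and both $\mu$ and $\mu'$ absorb $\rho$, then $\mu\equiv\mu'$.*

*Proof.* Take one $\epsilon$ that works for both measures, and an integer $N$ with $(N-1)\epsilon\ge1$. For $0\le j<N$, the measure $\xi_j=(N-1-j)\mu+j\mu'$ is equivalent to $\zeta_j+\rho$ for some $\zeta_j\in\mathcal M$. Therefore

$$\mu+\xi_j\equiv\mu+\rho+\zeta_j\equiv\mu'+\rho+\zeta_j\equiv\mu'+\xi_j.$$

Chaining these equivalences over $j$ gives $N\mu\equiv N\mu'$. ∎

### C.2 Stage 1: moments

For a nonempty bounded convex open set $O$, define the linear space

$$N_O=\{\alpha-\beta:\ \alpha,\beta\in C_c^\infty(O),\ \alpha,\beta\ge0,\ \alpha\equiv\beta\}.$$

Let $W_O$ be the space of Schwartz distributions on $O$ that annihilate $N_O$. It contains the constants.

**Lemma C.2 (Local annihilators).** *We have $\dim W_O\le m+1$, and every element of $W_O$ is the restriction of a unique exponential polynomial. Regarded as a space of functions on $\mathbb R^d$, $W_O$ is translation invariant. Moreover $W_{O+x}=W_O$, and $O'\subseteq O$ implies $W_O\subseteq W_{O'}$.*

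*Proof.* Write $O$ as an increasing union of nonempty convex open sets $O_n$ whose closures lie in $O$.

*Dimension.* Let $1,F_1,\dots,F_k\in W_O$ be linearly independent. Choose $g_j\in C_c^\infty(O)$ with $\int g_j=0$ and $\langle F_i,g_j\rangle=\mathbf 1_{i=j}$. Some $O_n$ contains their supports. Let $g_0$ be a smooth probability density that is positive exactly on $O_n$. For $t$ near zero, the laws $g_0+\sum_jt_jg_j$ form a $k$-family. If two of them are equivalent, their difference lies in $N_O$, and applying the $F_i$ shows that their parameters agree. Hence $k\le m$.

*Regularity.* Let $F\in W_O$ and $g\in N_{O_n}$. For small $x$ we have $\tau_xg\in N_O$, so $\langle F,\tau_xg\rangle=0$. Differentiating in $x$ shows that all derivatives of $F$, restricted to $O_n$, lie in $W_{O_n}$. This space is finite-dimensional. So for each coordinate $i$ there is a nonzero polynomial $q_i$ with $q_i(\partial_i)F=0$ on $O_n$.

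If some $q_i$ is constant, then $F=0$ on $O_n$. Otherwise let $V$ be the vector of derivatives $\partial^aF$ with $a_i<\deg q_i$ for all $i$. It satisfies $\partial_iV=A_iV$, where $A_i$ is the companion matrix of $q_i$ acting on the $i$-th index. These matrices commute, so $\exp(-\sum_iz_iA_i)V$ has zero gradient and is constant on $O_n$. In both cases $F$ is an exponential polynomial on $O_n$. By analyticity, it is the same one for every $n$.

*Invariance.* Monotonicity follows from $N_{O'}\subseteq N_O$. Since $N_O=\bigcup_nN_{O_n}$, the decreasing finite-dimensional spaces $W_{O_n}$ have intersection $W_O$. Thus $W_O=W_{O_n}$ for some $n$. All sufficiently small translations map $W_O$ into $W_{O_n}=W_O$, and they generate all translations. Finally, $W_{O+x}$ is a translate of $W_O$, so it equals $W_O$. ∎

Define

$$E_K=\bigcup_{\epsilon>0}W_{\operatorname{int}K^\epsilon},\qquad E=E_{\{0\}}.$$

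The spaces in the union increase as $\epsilon\downarrow0$ and have bounded dimension, so they stabilize. Lemma C.2 now gives the following facts:

- $E_{K+x}=E_K$, and $E_{K^\epsilon}=E_K$ for small $\epsilon$;
- $K\subseteq L$ implies $E_L\subseteq E_K\subseteq E$;
- there is $r_0>0$ such that $E_K=E$ whenever $\operatorname{diam}K<r_0$.

**Lemma C.3 (Equal hulls).** *If nonzero $\nu,\nu'\in\mathcal M$ have the same hull $K$ and agree on $E_K$, then $\nu\equiv\nu'$.*

*Proof.* Let $O=\operatorname{int}K^{2\epsilon}$, let $\phi$ be a smooth probability density supported in $\epsilon B$, and put $g=(\nu-\nu')*\phi\in C_c^\infty(O)$. Since $W_O\subseteq E_K$ is translation invariant, $g$ annihilates $W_O$.

Any finite signed measure on $O$ that annihilates $N_O$ belongs to $W_O$, and so annihilates $g$. By the Hahn–Banach theorem in $C_0(O)$, there are equivalent nonnegative $\alpha,\beta\in C_c^\infty(O)$ such that $e=\alpha-\beta-g$ has $\|e\|_\infty\le\epsilon$. Set

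$$\mu=\nu*\phi+2\epsilon\,\ell_{K^{2\epsilon}}+e,\qquad \mu'=\nu'*\phi+2\epsilon\,\ell_{K^{2\epsilon}}.$$

Both measures dominate $\epsilon\ell_{K^{2\epsilon}}$, so both absorb $\beta$. Also $\mu+\beta=\mu'+\alpha\equiv\mu'+\beta$. Lemma C.1 gives $\mu\equiv\mu'$.

Both hulls equal $K^{2\epsilon}$. As $\epsilon\to0$, the normalizations of $\mu$ and $\mu'$ converge to those of $\nu$ and $\nu'$. Since $\nu$ and $\nu'$ have equal mass, $\nu\equiv\nu'$. ∎

### C.3 Stage 2: envelopes

**Lemma C.4 (Filling the hull).** *If $K$ is a body and $\ell_K$ absorbs $\rho$, then $\ell_K$ absorbs every measure supported in $\operatorname{conv}(K\cup\operatorname{supp}\rho)$.*

*Proof.* The measure $\ell_K$ absorbs $\mu=\ell_K+\rho$. Let $\xi$ be supported in $K_\mu$. By (I), choose a smooth $g$ supported in $K$ that agrees with $\xi$ on $E$. For small $t>0$ we have $\mu-tg\ge\mu/2$. Then $(\mu-tg)+t\xi$ has the same hull as $\mu$ and agrees with it on $E$. The two are equivalent by Lemma C.3, so $\mu$ absorbs $\xi$. ∎

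For a body $K$, let

$$\Omega(K)=\{x:\ \ell_K\text{ absorbs }\delta_x\}.$$

By Lemma C.4, this set is convex and contains the support of every measure absorbed by $\ell_K$. In particular it contains $K$. Conversely, $\ell_K$ absorbs every measure in $\mathcal M$ supported in $\operatorname{int}\Omega(K)$, since such a support lies in a polytope with vertices in $\Omega(K)$.

The map $\Omega$ is increasing and commutes with translations. Hence $\Omega(K)+\epsilon B\subseteq\Omega(K^\epsilon)$. For any $K\in\mathcal K$, define

$$C(K)=\bigcap_{\epsilon>0}\Omega(K^\epsilon).$$

Let $0\le a<b$ and $c=(b-a)/2$. Then $C(K)+(b-c)B\subseteq\Omega(K^c)+(b-c)B\subseteq\Omega(K^b)$, and $b-c>a$. Thus $C(K)+aB\subseteq\operatorname{int}\Omega(K^b)$. It follows that the convex set $C(K)$ is closed, and that

$$\ell_{K^b}\text{ absorbs every measure in }\mathcal M\text{ supported in }C(K)+aB,\qquad 0\le a<b.\tag{5}$$

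**Lemma C.5 (Transfer of moments).** *If $\alpha\equiv\beta$ and $\ell_{K^\epsilon}$ absorbs $\alpha$, then $\alpha$ and $\beta$ agree on $W_{\operatorname{int}K^{2\epsilon}}$.*

*Proof.* Let $O=\operatorname{int}K^{2\epsilon}$. By (I), choose a smooth $g$ supported in $K^\epsilon$ that agrees with $\alpha-\beta$ on $E$. Choose a nonnegative $\mu\in C_c^\infty(O)$ with $\mu\ge1+|g|$ on $K^\epsilon$.

The measures $\mu+g+\alpha+2\beta$ and $\mu+2\alpha+\beta$ have the same support and agree on $E$. Lemma C.3 and $\alpha\equiv\beta$ give

$$(\mu+g)+(\alpha+2\beta)\equiv\mu+2\alpha+\beta\equiv\mu+(\alpha+2\beta).$$

Both $\mu+g$ and $\mu$ dominate $\ell_{K^\epsilon}$, which absorbs $\alpha+2\beta$. By cancellation, $\mu+g\equiv\mu$, so $g\in N_O$. Since $W_O\subseteq E$, the claim follows. ∎

**Lemma C.6 (Equivalence classes).** *The assignment $K\mapsto(C(K),E_K)$ satisfies (R1)–(R3). Moreover, $\nu\equiv\nu'$ if and only if $C(K_\nu)=C(K_{\nu'})$ and the two laws agree on $E_{K_\nu}$.*

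*Proof.* Properties (R2) and (R3) follow from the definitions. For (R1), let $L\subseteq C(K)$. By (5), $\ell_{K^\epsilon}$ absorbs every measure supported in $L^{\epsilon/2}$. Transitivity gives $\Omega(L^{\epsilon/2})\subseteq\Omega(K^\epsilon)$, so $C(L)\subseteq C(K)$. Lemma C.5 gives $W_{\operatorname{int}K^{2\epsilon}}\subseteq W_{\operatorname{int}L^{\epsilon/2}}$, so $E_K\subseteq E_L$.

Write $K=K_\nu$ and $K'=K_{\nu'}$. Suppose $\nu\equiv\nu'$. Each $\ell_{K^\epsilon}$ absorbs $\nu$, and hence $\nu'$. Therefore $K'\subseteq C(K)$. By symmetry and (R1), $C(K)=C(K')$. Lemma C.5 gives agreement on $E_K$.

Conversely, suppose $C(K)=C(K')$ and the laws agree on $E_K$, which equals $E_{K'}$. Put

$$\bar\nu=\tfrac12(\nu+\nu'),\qquad\mu=\nu+\epsilon\ell_{K^\epsilon},\qquad\bar\mu=\bar\nu+\epsilon\ell_{K^\epsilon}.$$

The measures $\mu+\bar\nu$ and $\bar\mu+\bar\nu$ have a common hull $L\supseteq K$, and they agree on $E_K\supseteq E_L$. They are equivalent by Lemma C.3. By (5), both $\mu$ and $\bar\mu$ absorb $\bar\nu$, so $\mu\equiv\bar\mu$.

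As $\epsilon\to0$, their normalizations converge to $\nu$ and $\bar\nu$. The hulls converge as well, because $K\subseteq K_{\bar\nu}$. Hence $\nu\equiv\bar\nu$. The same argument gives $\nu'\equiv\bar\nu$. ∎

### C.4 Stage 3: directions

A boundary point of a convex set is *regular* if it has a unique outer unit normal. Let $U$ be the set of normals at regular points of the sets $C(K)$, as $K$ ranges over all bodies.

A closed convex set with nonempty interior is the intersection of its supporting half-spaces at regular points (Rockafellar, 1970, Theorem 18.8). Together with (R3), this shows that every $C(K)$, $K\in\mathcal K$, is an intersection of half-spaces with normals in $U$.

**Lemma C.7 (Dimension count).** *The set $U$ is finite and $\dim E-1+|U|\le m$.*

*Proof.* Take distinct $u_1,\dots,u_k\in U$. Let $u_i$ be the normal at a regular point $x_i$ of an envelope $C_i$ of a body. Choose $b>1$ such that $b\langle u_i,u_j\rangle<1$ for $i\ne j$. For $t\in[1,b]^k$, put

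$$P_t=\operatorname{conv}\big(\tfrac12B\cup\{t_1u_1,\dots,t_ku_k\}\big).$$

Fix $i$. As $t$ ranges over $[1,b]^k$ and $y$ over $\frac12B\cup\{t_ju_j:j\ne i\}$, the points $y-t_iu_i$ form a compact subset of the open half-space $\{z:\langle u_i,z\rangle<0\}$. Since $x_i$ is regular, this half-space is the increasing union of the open sets $\epsilon^{-1}(\operatorname{int}C_i-x_i)$ as $\epsilon\downarrow0$. By compactness and convexity, every sufficiently small $\epsilon$ satisfies

$$x_i+\epsilon(P_t-t_iu_i)\subseteq C_i\qquad\text{for all }i\text{ and }t.$$

By (R1) and (R2), $C(\epsilon P_t)\subseteq C_i-x_i+\epsilon t_iu_i$. Since $\epsilon t_iu_i\in C(\epsilon P_t)$, we obtain

$$h_{C(\epsilon P_t)}(u_i)=\epsilon t_i.\tag{6}$$

Decrease $\epsilon$ so that $E_{\epsilon P_t}=E$ for all $t$. Let $1,f_1,\dots,f_q$ be a basis of $E$. By (I), choose smooth $g_j$ supported in $\frac\epsilon2B$ with $\int g_j=0$ and $\int f_ig_j=\mathbf 1_{i=j}$. For $t\in(1,b)^k$ and $a$ near zero in $\mathbb R^q$, the laws

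$$\operatorname{Unif}(\epsilon P_t)+\sum_{j=1}^qa_jg_j$$

form a $(k+q)$-family. If two of them are equivalent, Lemma C.6 and (6) show that they have the same $t$. They also agree on $E$, so they have the same $a$. Hence $k+q\le m$. ∎

*Proof of Lemma 3.6.* Lemmas C.6 and C.7 give the pair, the rule and part (a).

For (b), fix $u\in U$ and an envelope $C_u$ with a regular point $x_u$ of normal $u$. Since $U$ is finite, $C_u$ is a polyhedron, and only the constraint with normal $u$ is tight at $x_u$. So there is $\delta\in(0,r_0)$, common to all $u\in U$, such that

$$x_u+\{z\in\delta B:\langle u,z\rangle\le0\}\subseteq C_u.$$

Let $\operatorname{diam}K\le\delta$, and let $y$ maximize $\langle u,\cdot\rangle$ on $K$. Then $K-y+x_u\subseteq C_u$. By (R1) and (R2), $h_{C(K)}(u)=h_K(u)$. Also $E_K=E$, since $\delta<r_0$.

For (c), if $h_\nu=h_{\nu'}$ on $U$, then each hull lies in the envelope of the other, so the envelopes coincide. Equality of $M_{E,U}$ therefore implies equivalence, by (a). The converse for small supports follows from (a) and (b). ∎

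## Appendix D. Classification without discounting

### D.1 Proof of Theorem 3.2

*Necessity.* Let $\psi$ be continuous and closed. By (1), the relation $\psi(\nu)=\psi(\nu')$ is a congruence. It has dimension at most $m$ by invariance of domain. Lemma 3.6(a) gives the rule.

*Any sketch realizing a rule is closed.* Suppose the rule identifies $\eta(y)$ and $\eta'(y)$ at every state $y$. Fix a state $x$, and let $K$ and $K'$ be the hulls of $(\mathcal T\eta)(x)$ and $(\mathcal T\eta')(x)$. Let $y$ be a successor of positive probability, and let $r$ lie in the support of the reward given $X'=y$. Then $r+K_{\eta(y)}\subseteq K$, so (R1) and (R2) give

$$r+K_{\eta'(y)}\subseteq C(r+K_{\eta(y)})\subseteq C(K),\qquad E_K\subseteq E_{K_{\eta(y)}}.$$

Taking the convex hull over $r$ and $y$ gives $K'\subseteq C(K)$. By symmetry, $C(K')=C(K)$. For $f\in E_K$, every translate of $f$ lies in $E_{K_{\eta(y)}}$, so the two updated laws agree on $f$. The rule therefore identifies them.

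*Encoding the envelope.* Define

$$D(K,L)=\inf\{\epsilon>0:\ L\subseteq C(K^\epsilon)\text{ and }K\subseteq C(L^\epsilon)\}.$$

By (R1) and (R2),

$$L\subseteq C(K^\epsilon)\ \Longrightarrow\ L^t\subseteq C(K^{\epsilon+t})\quad\text{for all }t\ge0.\tag{7}$$

With (R1), this gives the triangle inequality for $D$. By (R1) and (R3), $D(K,L)=0$ if and only if $C(K)=C(L)$. Since envelopes have normals in $U$,

$$D(K,L)\le\max_{u\in U}|h_K(u)-h_L(u)|,$$

where an empty maximum is zero. The metric space of envelopes is thus a Lipschitz image of a subset of $\mathbb R^{|U|}$. It is separable and has zero $(|U|+1)$-dimensional Hausdorff measure.

A separable metric space with zero $(n+1)$-dimensional Hausdorff measure has topological dimension at most $n$, and therefore embeds homeomorphically in $\mathbb R^{2n+1}$. These are the theorems of Szpilrajn and Menger–Nöbeling (Hurewicz and Wallman, 1941, Chapters VII and V). We obtain a continuous map $\iota:\mathcal K\to\mathbb R^{2|U|+1}$ with $\iota(K)=\iota(L)$ if and only if $C(K)=C(L)$.

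*Encoding the moments.* Fix an inner product on $E$. Let $v_\nu\in E$ represent the functional $f\mapsto\nu(f)$, and let $\pi_K$ be the orthogonal projection onto $E_K$. Put

$$\Pi(K)=\int_0^1\pi_{K^t}\,dt.$$

The spaces $E_{K^t}$ decrease in $t$ and equal $E_K$ for small $t$. Hence $\ker\Pi(K)=E_K^\perp$.

If $D(K,L)<\epsilon$, then (7) and (R1) give $\pi_{L^t}\succeq\pi_{K^{t+\epsilon}}$. Integrating gives $\Pi(L)\succeq\Pi(K)-\epsilon\,\mathrm{Id}$. By symmetry, $\|\Pi(K)-\Pi(L)\|\le D(K,L)$. So $\Pi$ is continuous and depends only on the envelope. The sketch

$$\psi(\nu)=\big(\iota(K_\nu),\ \Pi(K_\nu)\,v_\nu\big)$$

is continuous, has finitely many coordinates, and realizes the rule. ∎

### D.2 Proof of Corollary 3.3

*From a rule to a profile.* Let $K=[0,w]$. If $C(K)$ contains a point to the right of $w$, then $K+x\subseteq C(K)$ for some $x>0$. By (R1) and (R2), $C(K)+x\subseteq C(K)$, so $C(K)$ is unbounded above. The right endpoint of $C(K)$ is therefore $w$ or $+\infty$. Call $\max$ *active* at range $w$ in the first case, and treat $\min$ in the same way.

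The space $E_K$ is finite-dimensional and invariant under differentiation. It is therefore the solution space of a real linear differential equation with constant coefficients. Its complexification is spanned by a set of functions $z^je^{\lambda z}$ that is closed under conjugation and under lowering $j$. Call the corresponding moments active at range $w$.

By (R1) and (R3), each feature $F$ is active on a set of ranges of the form $[0,c(F))$. Only finitely many of these sets are nonempty, and the first condition on profiles holds.

Suppose $c_*<\infty$. Then $C([0,c_*])$ contains a half-line, and hence a translate of every interval. By (R1) and (R2), a feature active at range $c_*$ is active at all ranges. This is the second condition. The rule identifies two laws exactly when they have the same active features and agree on them.

*From a profile to a rule.* Given $c$, call $F$ active at range $w$ if $w<c(F)$. Let $C(K)$ keep the active endpoints of $K$ and replace the others by $\pm\infty$. Let $E_K$ be spanned by the real and imaginary parts of the active functions $z^je^{\lambda z}$. Properties (R2) and (R3) are immediate.

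For (R1), let $L\subseteq C(K)$. If $K$ has length below $c_*$, then $L\subseteq K$. Otherwise every feature active for $K$ has infinite cutoff. In both cases, features active for $K$ are active for $L$, which gives (R1).

*The sketch $\Psi_c$ realizes this rule.* It is continuous, and it determines the active features and their values. Conversely, these data determine every weight $a_F$. If both endpoints are active, the range is known. Otherwise $a_F=1$ for infinite cutoffs and $a_F=0$ for finite ones. So $\Psi_c$ is closed, by Appendix D.1.

*Uniqueness.* For $w>0$, we claim that $w<c(F)$ if and only if $F$ is constant on the equivalence class of $\operatorname{Unif}[0,w]$. Active features are constant by definition. By (I), an inactive moment can be changed by a small interior perturbation that preserves the active moments. If an endpoint is inactive, then $w\ge c_*$. Add a small atom beyond that endpoint and restore the active moments using (I). This changes the endpoint and leaves the active features and their values unchanged. The claim follows, so the equivalence classes determine $c$. ∎

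## Appendix E. Remaining corollaries

### E.1 Proof of Corollary 3.4

Use the congruence (2) with $s=\psi$, and write $(E,U)=(E_\psi,U_\psi)$. By Theorem 3.1, $M$ determines $\psi$. The injective maps $f\mapsto f\circ\Gamma$ on $E$ and $u\mapsto\Gamma^\top u/\|\Gamma^\top u\|$ on $U$ are bijections. Hence

$$M(\Gamma\nu)=M(\Gamma\nu')\iff M(\nu)=M(\nu').\tag{8}$$

Part 1 follows from (4), Lemma 3.6(c) and (8), after dividing $\delta$ by $\|\Gamma\|$.

For part 2, let $\nu$ and $\nu'$ agree on $E$. Mix each with $(\nu+\nu')/2$, giving the latter weight $1/n$. The resulting laws have the same support and agree on $E$, so they have the same sketch. Passing to the limit in $W_p$ gives $\psi(\nu)=\psi(\nu')$. By minimality, $U=\emptyset$. Every envelope is then $\mathbb R^d$, and (R1) gives $E_K=E$ for all $K$. Thus $\equiv$ is equality of $M$, and (4) and (8) finish the proof.

For part 3, suppose $\psi(\nu)=\psi(\nu')$. By (3) and (4), $\Gamma^n\nu\equiv\Gamma^n\nu'$ for all $n\ge1$. Both supports are small for large $n$, so Lemma 3.6(c) and (8) give $M(\nu)=M(\nu')$. Finally, $\Gamma^\top$ permutes the finitely many exponents $\lambda$ occurring in $E$. Since $(\Gamma^\top)^n\lambda\to0$, they all vanish. ∎

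### E.2 Proof of Corollary 4.1

The minimum, mean and maximum form a closed sketch, which proves one direction.

For the other, note that $s_\beta$ is continuous. Along a convergent sequence of laws, the quantile functions are uniformly bounded and converge at $0$, at $1$, and at all but countably many other points. If $\dim_\gamma(s_\beta)<\infty$, Theorem 3.1 shows that some $M_{E,U}$ determines $s_\beta$.

Choose a nonzero $g\in C_c^\infty(0,1)$ annihilating $E$. For small $\theta$, let $\nu_\theta$ have density $1+\theta g$ on $[0,1]$ and distribution function $G_\theta$. Put $\Phi(t)=\beta((t,1])$. For $a>0$, $b\ge0$ and $a+b<1$,

$$s_\beta\big(a\delta_0+b\nu_\theta+(1-a-b)\delta_1\big)=\int_0^1\Phi\big(a+bG_\theta(z)\big)\,dz.$$

This quantity does not depend on $\theta$, because $M_{E,U}$ of the mixture does not. Integrating in $a$ against $\chi\in C_c^\infty(0,1)$ shows that, for small $b\ge0$,

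$$\int_0^1\!\!\int_0^1\chi\big(y-bG_\theta(z)\big)\,\Phi(y)\,dy\,dz$$

does not depend on $\theta$. Its second derivative at $b=0$ is

$$\Big(\int_0^1\chi''\Phi\Big)\Big(\int_0^1G_\theta^2\Big).$$

The second factor is a nonconstant quadratic in $\theta$, so the first vanishes for every $\chi$. Hence $\Phi$ is affine on $(0,1)$, and $\beta$ is a mixture of $\delta_0$, Lebesgue measure and $\delta_1$. ∎
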